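# Impact-Blind Equilibria of Synergistic Traffic Assignment Are PLS-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In synergistic traffic assignment (STA), a road becomes cheaper as more travelers use it. Bläsius et al. showed that repeatedly rerouting all travelers along currently shortest paths ends in an *impact-blind equilibrium*. They proposed these equilibria as a tractable substitute for system optima and observed fast convergence in experiments.

We prove that finding an impact-blind equilibrium, by any method, is PLS-complete when travel times are encoded in binary. This holds for unweighted agents and the cost function of those experiments, with any fixed rational selfishness parameter $r\in[0,1)$. Hardness extends to every fixed, efficiently computable, strictly decreasing cost shape that satisfies a mild smoothness condition. It persists if each of the $k$ agents has at most two paths and tolerates a factor of $1+1/k$. One may additionally require either that all agents have the same destination or that the network is planar with treewidth at most three. The same bounds follow for pure Nash equilibria under fair cost sharing in directed networks.

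## 1 Introduction

Shared transportation works well where many trips overlap. To find such places, Bläsius, Feilhauer, Jung, Laupichler, Sanders, and Zündorf [1] introduced *synergistic traffic assignment* (STA), a routing game in which edge costs fall with load. Their solution concept is the *impact-blind equilibrium*, in which every agent is on a shortest path with respect to the current edge costs. Agents ignore the discount that they would create by switching.

The case for this concept is computational. System optima are NP-hard to find, and impact-aware agents can cycle when they update simultaneously. Impact-blind agents always converge, and on data from Stuttgart they need fewer than 20 rounds [1]. The convergence proof, however, gives no polynomial bound. This leaves open whether any algorithm finds an impact-blind equilibrium in polynomial time.

There are reasons to expect one. Every Nash equilibrium is an impact-blind equilibrium, but the converse fails badly. Consider the natural encoding of Max-Cut, in which every agent has two disjoint paths of equal length and every edge is available to at most two agents. An agent sees load at least one on its own edges and at most one on the alternative. Thus *every* strategy profile is an impact-blind equilibrium.

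More generally, a blind agent that enters an edge lowers the potential of the game by at least an inverse polynomial fraction of that edge's length. Classical reductions for local search need the opposite behavior: heavy terms cancel exactly, so that an exponentially lighter term decides a move.

We show that the problem is nevertheless as hard as any local search problem. The proof has two main ideas. The first is a *latch*, which passes a certificate from light nodes to slightly heavier nodes. Chains of latches remove the need for any node to weigh quantities of very different sizes. The second is to represent a node by a *crowd* of agents with staggered preferences. The staggering cancels the crowd's attraction to itself, so the crowd follows a small outside signal even though each member is reluctant to move.

**Summary of Contributions.** Throughout, travel times are encoded in binary.

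- Finding an exact or $(1+1/k)$-approximate impact-blind equilibrium is PLS-complete for the cost function of [1] with any fixed rational $r\in[0,1)$. It is PLS-hard for every *regular* cost shape (defined in Section 3).
- This holds with a single destination, and it holds on planar graphs of treewidth at most three. With a single destination *and* bounded treewidth, the problem is polynomial for the cost function of [1].
- Hardness follows for restoring an equilibrium after one agent arrives, for fair cost sharing, and for local minima of single-sink concave-cost flows.

## 2 Related Work

**Increasing Costs.** Congestion games have pure Nash equilibria [2], and finding one is PLS-complete, also in networks [3]. For general increasing costs this extends to approximate equilibria [4]. Anagnostides, Panageas, and Yan [5] recently proved that mixed equilibria of linear network congestion games are CLS-complete. All of these results concern impact-aware agents.

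**Decreasing Costs.** Edge costs $d(e)/\ell$ at load $\ell$ give the fair cost sharing games of Anshelevich et al. [6]. The results closest to ours are the PLS-completeness of exact pure Nash equilibria in these games, due to Syrgkanis [7] for directed graphs and to Bilò et al. [8] for undirected graphs. They do not transfer to the larger set of impact-blind equilibria. Our theorem implies the directed result and extends it to approximate equilibria on planar graphs of treewidth at most three.

The term *impact-blind* is from Gadea Harder et al. [9]. Iterated rerouting under linearized costs is also a classical heuristic for concave-cost flows, going back to Yaged [10].

**Techniques.** Our intermediate problem is a restriction of finding stable states in Hopfield networks [11]. The unrestricted problem is PLS-complete [12], and simulating circuits with geometrically decreasing weights is standard in that setting. Representing an objective value bit by bit at separate scales, guarded by locks, resembles the approach of [4], whose locks rely on huge jumps in cost. Our crowds are a tuned form of Granovetter's threshold cascades [13]. Routing all interaction through a few junctions is familiar from the hardness of Steiner forest at treewidth three [14].

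## 3 Models and Notation

An instance consists of a directed graph $G=(V,E)$, positive integer travel times $d(e)$ in binary, and an explicit list of $k$ agents. Each agent has an origin and a destination, and different agents may have the same pair. A *strategy profile* $S=(p_1,\dots,p_k)$ assigns each agent a path. The *load* $\ell_e(S)$ is the number of paths containing $e$. For a fixed non-increasing *shape* $f$, the cost of a path $p$ is
$$\operatorname{cost}(p,S)=\sum_{e\in p}d(e)\,f(\ell_e(S)).$$

The profile is an *impact-blind $\alpha$-equilibrium* if $\operatorname{cost}(p_i,S)\le\alpha\cdot\operatorname{cost}(p,S)$ for every agent $i$ and every path $p$ available to $i$. We omit $\alpha$ if it is $1$.

Planarity and treewidth refer to the underlying undirected graph. We write $x=y\pm\delta$ for $|x-y|\le\delta$.

### 3.1 Cost Shapes

A shape $f$ is *regular* if it has the following properties.

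- On $[1,\infty)$ it is positive and twice continuously differentiable, with $f'<0$. The value $f(0)\ge f(1)$ is arbitrary.
- There is an integer $\gamma\ge1$ with $|f''(x)|\le\gamma|f'(x)|/x$ for all $x\ge1$.
- For integers $\ell\ge1$, the values $f(\ell)$ and $f'(\ell)$ can be computed to $t$ bits in time polynomial in $\ell$ and $t$.

The shape used in [1] is
$$f_r(\ell)=r+\frac{1-r}{\ell+1}.$$
It is regular for every rational $r\in[0,1)$. For $r=1$, agents do not interact. Fair cost sharing, $f(\ell)=1/\ell$, is also regular, as is $\ell^{-a}$ for every rational $a>0$.

### 3.2 Local Search

We reduce from the standard PLS-complete problem LocalOpt [15]. Its input consists of circuits $\operatorname{next}\colon\{0,1\}^n\to\{0,1\}^n$ and $\operatorname{val}\colon\{0,1\}^n\to\{0,\dots,2^L-1\}$. The task is to find $Z$ with $\operatorname{val}(\operatorname{next}(Z))\le\operatorname{val}(Z)$.

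We use one result from [1, Section 4.2]. If a non-empty set of agents switches to impact-blind best responses that are strictly cheaper under the current costs, then Rosenthal's potential
$$\phi(S)=\sum_{e\in E}d(e)\sum_{\ell=0}^{\ell_e(S)}f(\ell)$$
strictly decreases. Finding an impact-blind equilibrium is therefore in PLS whenever the values $f(\ell)$ are rational and exactly computable in polynomial time.

## 4 Complexity Analysis

**Theorem 1.** *Fix a regular shape $f$. Finding an impact-blind $(1+1/k)$-equilibrium is PLS-hard. This holds on acyclic graphs where every agent has at most two paths, each with at most five edges, and under either one of the following further restrictions.*

*(a) All agents have the same destination.*

*(b) The graph is planar and has treewidth at most three.*

*In particular, for $f_r$ with any fixed rational $r\in[0,1)$, both the exact and the approximate problem are PLS-complete.*

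The proof consists of three reductions, summarized in Table 1.

| Section | From | To | Difficulty addressed |
|---|---|---|---|
| 4.1 | LocalOpt | balanced threshold networks | very different weights at one node |
| 4.2 | balanced threshold networks | markets | agents reinforcing their own choices |
| 4.3, 4.4 | markets | STA | fixed cost shape, restricted graphs |

*Table 1: Overview of the proof.*

### 4.1 Balanced Threshold Networks

A *threshold network* is an undirected graph with non-zero edge weights $w_{uv}$ and node thresholds $\theta_v$. A $0/1$ assignment $x$ is *stable* if, for every node $v$,
$$x_v=1\iff\sum_u w_{uv}x_u\ge\theta_v .$$
Isolated nodes have fixed values and are ignored. The network is *$\Lambda$-balanced* if

- it is bipartite,
- every $|w_{uv}|$ is an integer power of two, and
- at each node, the absolute weights sum to at most $\Lambda$ times the smallest one.

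**Theorem 2.** *Finding a stable assignment of a $\Lambda$-balanced threshold network, with $\Lambda$ given in unary, is PLS-hard.*

We first restate LocalOpt so that the only feedback needed has the form "if this string passes a test, then that string passes it too."

Given strings $X_0,\dots,X_{L-1}\in\{0,1\}^n$, set $Z_L=0^n$. For $j=L-1,\dots,0$, call a string $X$ *$j$-good* if
$$\operatorname{val}(X)\ge\operatorname{val}(Z_{j+1})+2^j .$$
Set $Z_j=X_j$ if $X_j$ is $j$-good, and $Z_j=Z_{j+1}$ otherwise.

**Lemma 3.** *Suppose that $X_j$ is $j$-good for every $j$ for which $\operatorname{next}(Z_0)$ is $j$-good. Then $Z_0$ solves LocalOpt.*

*Proof.* If every $X_j$ is $j$-good, then $\operatorname{val}(Z_0)\ge2^L-1$, which is the largest possible value. Otherwise, let $j$ be least such that $X_j$ is not $j$-good. Then $\operatorname{val}(Z_0)\ge\operatorname{val}(Z_{j+1})+2^j-1$. As $\operatorname{next}(Z_0)$ is not $j$-good either, its value is at most the right-hand side. ∎

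**Gates.** All weights will be of the form $\pm P^a$ with integer $a$. Here $P$ is the least power of two that is at least four times the maximum degree. The graph itself does not depend on $P$.

A *gate of strength $W$* is a node whose threshold is an odd multiple of $W/2$, whose *input* edges have weight $\pm W$, and whose other edges are lighter. The other edges contribute at most $W/4$ in absolute value. In a stable assignment, the value of a gate thus depends only on its inputs. With negative weights for negation, a gate can test whether at least a given number of literals are true. This includes AND, OR, and constants.

A *bit at level $t$* is a gate of strength $P^{2t}$ on the left side of the bipartition. Any function of at most two bits at level $t+1$ can be computed into a bit at level $t$. To do so, take its disjunctive normal form and realize the terms by gates of strength $P^{2t+1}$ on the right side. A layered circuit of depth $D$ therefore takes $D$ levels.

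**Latches.** Gates move information to lower levels. To move it upward, consider a system $\Gamma(Z,R)$ of $m$ constraints, each on at most three variables of the bit vectors $Z$ and $R$.

A *latch for $\Gamma$ at level $t$* is attached to bits $Z$ at level $t+3$ and to right-side input nodes $I_p$, one for each position $p$ of $R$. It has the following new nodes.

- On the left are the register nodes $R_p$ and two verdict nodes $v_{\rm lo}$ and $v_{\rm hi}$.
- On the right are the outputs $O_p$ and two nodes $g_\sigma,y_\sigma$ for each *pattern* $\sigma$. A pattern is a constraint together with a satisfying assignment of its variables.

With $s=P^{2t}$, the edges are given in Table 2.

| Edge | Weight |
|---|---|
| variable of $\sigma$ to $y_\sigma$ | $\pm sP^5$ |
| $y_\sigma$ to $v_{\rm hi}$ | $sP^4$ |
| $R_p$ to $O_p$, and $v_{\rm hi}$ to $O_p$ | $sP^3$ |
| $I_p$ to $R_p$ | $s$ |
| variable of $\sigma$ to $g_\sigma$ | $\pm s/P$ |
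| $g_\sigma$ to $v_{\rm lo}$ | $s/P^2$ |
| $v_{\rm lo}$ to $y_\sigma$ | $s/P^3$ |

*Table 2: The edges of a latch. The sign is positive if $\sigma$ sets the variable to $1$, and negative otherwise.*

Each $O_p$ will have one further edge, of weight $sP^2$. Four kinds of nodes are gates:

- $g_\sigma$ tests whether the variables match $\sigma$;
- $v_{\rm lo}$ tests whether at least $m$ nodes $g_\sigma$ are $1$;
- $v_{\rm hi}$ tests whether at least $m$ nodes $y_\sigma$ are $1$;
- $O_p$ computes $R_p\wedge v_{\rm hi}$.

The threshold of $R_p$ is $s/2$. The threshold of $y_\sigma$ is $|\sigma|sP^5+s/P^3$, where $|\sigma|$ is the number of ones in $\sigma$. The bits of $Z$ have strength $sP^6$, so they remain gates.

The latch need not copy its input. It only has to output *some* satisfying vector whenever it is offered one.

**Lemma 4.** *In a stable assignment, $\Gamma(Z,I)$ implies $\Gamma(Z,O)$.*

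*Proof.* A satisfied constraint has exactly one matching pattern, and a violated constraint has none. Hence $v_{\rm lo}=1$ if and only if $\Gamma(Z,R)$ holds.

A mismatch with $\sigma$ lowers the input of $y_\sigma$ by at least $sP^5$, which the verdict nodes cannot make up for. Hence $y_\sigma=1$ if and only if $\sigma$ matches and at least one verdict node is $1$.

Assume that $\Gamma(Z,R)$ fails. Then $v_{\rm lo}=0$. Fewer than $m$ patterns match, so $v_{\rm hi}=0$ as well. Thus all $y_\sigma$ and all $O_p$ are $0$. The total input of $R_p$ is then $sI_p\pm s/4$, which gives $R=I$. This contradicts $\Gamma(Z,I)$.

So $\Gamma(Z,R)$ holds and $v_{\rm lo}=1$. Then $m$ nodes $y_\sigma$ are $1$, so $v_{\rm hi}=1$ and $O=R$. ∎

*Proof of Theorem 2.* For each $j$, take a circuit of fan-in two that tests $\operatorname{val}(X)\ge\operatorname{val}(Z)+2^j$. Let $R$ consist of $X$ and one variable per circuit gate. Let $\Gamma_j(Z,R)$ say that all these variables have the correct values and that the circuit accepts.

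Let $W_j$ consist of $\operatorname{next}(Z_0)$ and the correct gate values for $X=\operatorname{next}(Z_0)$ and $Z=Z_{j+1}$. Then $\Gamma_j(Z_{j+1},W_j)$ holds exactly if $\operatorname{next}(Z_0)$ is $j$-good.

Choose a polynomially bounded $D$ such that the maps $(X_j,Z_{j+1})\mapsto Z_j$ and $(Z_0,Z_{j+1})\mapsto W_j$ have layered circuits of depth $D$ and polynomial size. Put $t_j=(j+2)(D+2)$. The network has a downward and an upward part.

*Downward.* We store $X_j$ in bits at level $t_j$ and the constant $Z_L$ at level $t_{L-1}+2$. Every $Z_j$ is copied from the level where it first appears down to level $1$. From $X_j$ and $Z_{j+1}$ at level $t_j$, we compute $Z_j$ at level $t_j-D=t_{j-1}+2$. From the copies at level $D+1$, we compute every $W_j$ at level $1$.

*Upward.* For each $j$ we chain latches for $\Gamma_j$ at levels $0,\dots,t_j-1$. They are attached to the copies of $Z_{j+1}$ at levels $3,\dots,t_j+2$. The inputs of the first latch are gates of strength $P$ that copy $W_j$. The outputs of each latch are the inputs of the next. The outputs of the last latch are copied into bits at level $t_j$, and the $X$-part of these bits is the stored string $X_j$.

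Consider a stable assignment. If $\operatorname{next}(Z_0)$ is $j$-good, then $W_j$ satisfies $\Gamma_j$. By Lemma 4, so does the output of each latch in chain $j$. Hence $X_j$ is $j$-good, and Lemma 3 shows that $Z_0$ solves LocalOpt.

The network is bipartite and has polynomial size. Absolute weights at a common node differ by a factor of at most $P^8$, so it is $P^9$-balanced. ∎

**Normal form.** From now on, node values are $\pm1$. Let $\mu_v$ be half the smallest absolute weight at $v$. Every signed sum of the weights at $v$ is an even multiple of $\mu_v$. We can therefore choose an odd multiple $b_v$ of $\mu_v$ such that stability at $v$ means
$$x_v=\operatorname{sign}h_v(x),\qquad\text{where}\quad h_v(x)=b_v+\sum_u w_{uv}x_u .$$
We can take $|b_v|\le\mu_v+\sum_u|w_{uv}|$. After replacing the integer $\Lambda$ by $2\Lambda+1$, every $\pm1$ vector $x$ satisfies
$$|h_v(x)|\ge\mu_v,\qquad |b_v|\le\Lambda\mu_v,\qquad\sum_u|w_{uv}|\le\Lambda\mu_v. \tag{1}$$
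In particular, degrees are at most $\Lambda/2$, and $\mu_u\le\Lambda\mu_v$ for adjacent $u,v$.

### 4.2 Cancelling Self-Reinforcement

Next we pass to a linear model of agents that choose between two shared facilities. A *market* has *facilities* $v$ with rational *slopes* $\beta_v>0$, and *families* $F=(u,v,M,a,b)$. Here $u\ne v$ are facilities, $M$ is a positive integer, and $a\ge0$ and $b$ are rational. The family stands for $2M$ agents whose private preferences between $u$ and $v$ are spaced $a$ apart around $b$.

A *state* assigns each family an integer $z_F\in[-M,M]$, meaning that $M+z_F$ members use $u$ and $M-z_F$ use $v$. The *net load* and *discount* of a facility, and the *excess* of a family, are
$$n_v=\sum_{F=(v,\cdot,\dots)}z_F-\sum_{F=(\cdot,v,\dots)}z_F,\qquad q_v=\beta_vn_v,\qquad e_F=q_u-q_v-b-az_F .$$
For an integer $\lambda\ge1$, the *tolerance* of $F$ is
$$\tau_F=\begin{cases}a+\beta_u/4&\text{if }\beta_u=\beta_v,\\ a+\lambda(\beta_u+\beta_v)&\text{otherwise.}\end{cases}$$
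A state is *$\lambda$-settled* if every family satisfies
$$z_F<M\ \Rightarrow\ e_F\le\tau_F\qquad\text{and}\qquad z_F>-M\ \Rightarrow\ e_F\ge-\tau_F .$$

Write $\beta_F=\min(\beta_u,\beta_v)$. For integers $Q\ge\Delta$, the market is *$(\Delta,Q)$-bounded* if

- each facility occurs in at most $\Delta$ families,
- the numbers $M$ of all families sum to at most $Q/3$, and
- each family satisfies $\beta_u,\beta_v,aM,|b|\le Q\beta_F$.

We represent each left node of the network by a *convoy* of agents with identical preferences, and each right node by a much larger *crowd*. Families called *links* carry signals between them. A convoy is so small that its effect on its own discount is dominated by the signals it receives. A crowd has a large effect on itself, but this effect is linear, and we cancel it by the choice of spacing.

**Lemma 5.** *Given a network satisfying (1) and an integer $\lambda\ge1$, one can construct a $(\Lambda^2,Q)$-bounded market such that every $\lambda$-settled state yields a stable assignment. Both $Q$ and the running time are polynomial in $\Lambda$, $\lambda$, and the size of the network.*

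*Proof.* Let $I$ and $J$ be the left and right sides of the network.

*Removing cross-talk.* Two crowds linked to a common facility would influence each other. To cancel this, we add an auxiliary node $i'$ for every $i\in I$ and every unordered pair $\{j,j'\}$ of distinct neighbors of $i$. It is adjacent only to $j$ and $j'$, with
$$\mu_{i'}=\mu_i,\qquad w_{i'j}=w_{ij},\qquad w_{i'j'}=-w_{ij'} .$$
Let $I^*$ be $I$ together with the auxiliary nodes, and let $w_{ij}=0$ for non-edges. The functions $h_v$ still refer to the original network. We have
$$\sum_{i\in I^*}\frac{w_{ij}w_{ij'}}{\mu_i}=0\qquad\text{for } j\ne j'. \tag{2}$$
Every $i\in I^*$ satisfies $\sum_j|w_{ij}|\le\Lambda\mu_i$. Every $j\in J$ has at most $\Lambda^2/4$ neighbors in $I^*$, and $\sum_{i\in I^*}|w_{ij}|\le\Lambda^2\mu_j$.

*The market.* Set
$$T=2\lambda+2,\quad U=3\Lambda^3T,\quad K=4U,\quad M_0=4K\Lambda^2,\quad N=K\Lambda^3M_0 .$$
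For each edge $ij$ with $i\in I^*$, let
$$\sigma_{ij}=\operatorname{sign}w_{ij},\qquad g_{ij}=\frac{K|w_{ij}|}{\mu_i\mu_j}.$$
Note that $g_{ij}\mu_i\le K\Lambda$ and $\sum_jg_{ij}\mu_j\le K\Lambda$. For $j\in J$, let
$$\kappa_j=K\sum_{i\in I^*}\left(\frac{|w_{ij}|}{\mu_i}+\frac{w_{ij}^2}{\mu_i\mu_j}\right)\le2K\Lambda^3\le N .$$

Each $i\in I^*$ is a facility whose slope is given by
$$1/\beta_i=K/\mu_i+\sum_jg_{ij}.$$
Each $i\in I$ has a twin facility $\bar\imath$ of the same slope. Each $j\in J$ has two facilities $j^+$ and $j^-$ of slope $\beta_j=\mu_j/N$. The families are as follows.

- The *convoy* of $i\in I$ is $(i,\ \bar\imath,\ U,\ 0,\ b)$, where $b$ is an odd multiple of $\beta_i/2$ nearest to $-b_i$.
- The *link* of an edge $ij$ is $(i,\ j^{-\sigma_{ij}},\ M_0,\ 1/g_{ij},\ 0)$.
- The *crowd* of $j$ is $\bigl(j^+,\ j^-,\ N,\ \beta_j(2+\kappa_j/N),\ -\beta_jUb_j/\mu_j\bigr)$.

Each facility occurs in at most $\Lambda^2$ families. We have $\mu_i/(K(1+\Lambda^2))\le\beta_i\le\mu_i/K$ and $1/g_{ij}\le\mu_i$. Together with (1) and the comparability of adjacent $\mu_v$, this shows that the market is $(\Lambda^2,Q)$-bounded for a polynomial $Q$.

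Consider a $\lambda$-settled state. Write the values of the convoys, links, and crowds as $Ux_i$, $z_{ij}$, and $Ny_j$, so that $x_i,y_j\in[-1,1]$. Put $x_i=0$ for auxiliary nodes and $\pi_i=q_i/\mu_i$. By the choice of $\beta_i$,
$$K\pi_i+\sum_jg_{ij}q_i=n_i=Ux_i+\sum_jz_{ij}. \tag{3}$$

*Step 1: links respond linearly.* Define $\hat z_{ij}=g_{ij}(q_i+\sigma_{ij}\mu_jy_j)$.

The crowd of $j$ contributes $\mu_jy_j$ to the discount of $j^+$ and $-\mu_jy_j$ to that of $j^-$. The links change these discounts by at most $\beta_j\Lambda^2M_0\le1/g_{ij}$. So the excess of link $ij$, multiplied by $g_{ij}$, is $\hat z_{ij}-z_{ij}\pm1$. Its tolerance, multiplied by $g_{ij}$, is at most $1+2\lambda$, because $g_{ij}\beta_i\le1$ and $g_{ij}\beta_j\le1$. Hence
$$z_{ij}>-M_0\ \Rightarrow\ z_{ij}\le\hat z_{ij}+T,\qquad z_{ij}<M_0\ \Rightarrow\ z_{ij}\ge\hat z_{ij}-T. \tag{4}$$

Suppose $q_i\ge0$. Then every link at $i$ satisfies $z_{ij}\le g_{ij}(q_i+\mu_j)+T$. This follows from (4), or is trivial if $z_{ij}=-M_0$. Inserting it into (3) gives $K\pi_i\le U+K\Lambda+\Lambda T\le2K\Lambda$. The case $q_i\le0$ is symmetric, so $|\pi_i|\le2\Lambda$.

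It follows that $|\hat z_{ij}|+T\le2K\Lambda^2+K\Lambda+T<M_0$. Now (4) excludes $|z_{ij}|=M_0$, so both of its bounds apply:
$$z_{ij}=\hat z_{ij}\pm T. \tag{5}$$
Substituting into (3) yields
$$K\pi_i=Ux_i+\frac K{\mu_i}\sum_jw_{ij}y_j\pm\Lambda T. \tag{6}$$

*Step 2: convoys do not split.* Net loads are integers, so the excess of the convoy of $i$ is an odd multiple of $\beta_i/2$. Its tolerance is $\beta_i/4$. Therefore $x_i\in\{-1,1\}$, and $x_i$ is the sign of that excess.

*Step 3: crowds follow the convoys.* We have
$$n_{j^+}-n_{j^-}=2Ny_j+\sum_{i\in I^*}\sigma_{ij}z_{ij}.$$
Using first (5), and then (6) and (2),
$$
\begin{aligned}
\sum_{i\in I^*}\sigma_{ij}z_{ij}
&=\sum_{i\in I^*}\left(\frac{w_{ij}}{\mu_j}K\pi_i+\frac{K|w_{ij}|}{\mu_i}y_j\right)\pm\Lambda^2T\\
&=\frac U{\mu_j}\sum_{i\in I}w_{ij}x_i+\kappa_jy_j\pm2\Lambda^3T .
\end{aligned}
$$
In the excess of the crowd, the spacing term subtracts $\beta_j(2N+\kappa_j)y_j$. This removes $y_j$ and leaves
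$$\beta_j\left(\frac{U\,h_j(x)}{\mu_j}\pm2\Lambda^3T\right).$$
By Step 2 and (1), $|h_j(x)|\ge\mu_j$. The excess thus has the sign of $h_j(x)$ and absolute value at least $\Lambda^3T\beta_j\ge4\beta_j$. The tolerance is less than $4\beta_j$. Hence $y_j=\operatorname{sign}h_j(x)$.

*Step 4: convoys follow the crowds.* By (6) and $\beta_i\le\mu_i/K$, the excess of the convoy of $i$ is
$$\mu_i\pi_i+\beta_iUx_i+b_i\pm\frac{\beta_i}2=h_i(y)\pm\frac{\mu_i}K\,(2U+\Lambda T+1).$$
The error is less than $\mu_i$. By Step 3 and (1), $|h_i(y)|\ge\mu_i$. Step 2 now gives $x_i=\operatorname{sign}h_i(y)$, so $(x,y)$ is stable on $I\cup J$. ∎

### 4.3 Road Networks with One Destination

A market has linear discounts and fixed private preferences, whereas all roads have the same shape $f$. We bridge this gap with *commuters*, that is, agents who have only one path. Under a heavy base load of commuters, the cost of an edge is nearly linear in the remaining load.

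Let $\rho(x)=|f'(x)|/f(x)$. Regularity says that the derivative of $\ln|f'|$ is at most $\gamma/x$ in absolute value. So for $1\le x\le y$, the values $|f'(x)|$ and $|f'(y)|$ differ by a factor of at most $(y/x)^\gamma$. In particular, $f(x)>f(x)-f(2x)\ge2^{-\gamma}x|f'(x)|$. Together with $f(y)\le f(x)$, this gives
$$\rho(x)\le 2^\gamma/x\qquad\text{and}\qquad\rho(x)/\rho(y)\le(y/x)^\gamma. \tag{7}$$
For $x\ge2$ and $|n|\le x/2$, Taylor's theorem gives
$$\frac{f(x+n)}{f(x)}=1-\rho(x)\bigl(n+O(n^2/x)\bigr). \tag{8}$$
Here and below, hidden constants depend only on $f$.

**Lemma 6.** *Given a $(\Delta,Q)$-bounded market, one can construct an STA instance with one destination and a number $\varepsilon=Q^{-O(1)}$ such that every impact-blind $(1+\varepsilon)$-equilibrium yields a $2\Delta^\gamma$-settled state. The running time is polynomial in $Q$ and the size of the market.*

*Proof.* *Graph.* For each facility $v$ we build an in-tree of depth three.

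- One *trunk* edge enters the root.
- For each family containing $v$, one *lane* edge enters the tail of the trunk.
- For each of the $2M$ members of that family, one *ramp* edge enters the tail of the lane.

We identify all roots, and this vertex is the destination. Each family member is an agent with its own origin, joined by two *connector* edges to the tails of its two ramps. It has exactly two paths, each with four edges. A strategy profile thus defines a state of the market.

*Loads.* Let $B$ be a large integer chosen below, and put $B_1=QB$ and $B_2=\Delta B_1$. We start $B$ commuters at the tail of each ramp, and $B_1-2MB-M\ge0$ commuters at the tail of each lane of a family with $2M$ members. For $F=(u,v,M,a,b)$, the lane at $u$ then has load $B_1+z_F$, and the lane at $v$ has load $B_1-z_F$. As at most $\Delta$ lanes enter a trunk, we can add commuters so that the trunk of $v$ has load $B_2+n_v$.

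*Travel times.* The *base load* of a ramp, lane, or trunk is $B$, $B_1$, or $B_2$, respectively. Giving an edge of base load $x$ the *nominal cost* $C$ means setting its travel time to $C/f(x)$. For now we allow non-negative real travel times, and connectors have travel time zero.

The trunk of $v$ has nominal cost $C_v=\beta_v/\rho(B_2)$. The lanes of a family $F$ compensate for the difference between its two trunks.

- If $\beta_u=\beta_v$, both lanes have nominal cost zero, and we set $s_F=0$.
- Otherwise, the lane at $u$ has nominal cost $C_v$ and the lane at $v$ has nominal cost $C_u$. Using (7), we set
$$s_F=(\beta_u+\beta_v)\frac{\rho(B_1)}{\rho(B_2)}\le\Delta^\gamma(\beta_u+\beta_v).$$

Number the members of $F$ by $t=-M+1,\dots,M$, and put $\theta_t=b+(a+s_F)t$. The ramp of member $t$ at $u$ has nominal cost $\max(\theta_t,0)$. Its ramp at $v$ has nominal cost $\max(-\theta_t,0)$.

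Let $A_t$ be the cost of this member's path through $v$ minus the cost of its path through $u$. The terms $C_u$ and $C_v$ cancel. By (7) and (8),
$$A_t=q_u-q_v+s_Fz_F-\theta_t+\text{error}=e_F+(a+s_F)(z_F-t)+\text{error}. \tag{9}$$
The trunks and lanes contribute $O(\Delta^\gamma(\beta_u+\beta_v)Q^2/B)$ to the error, and the ramps contribute $O(|\theta_t|/B)$. By boundedness, the total is $O(Q^{\gamma+3}\beta_F/B)$. We choose $B=\Theta(Q^{\gamma+3})$ so that it is at most $\beta_F/12$.

*Rounding.* Let $\xi=\min_F\beta_F/(240\lceil f(0)\rceil)$. Replace every travel time by a positive multiple of $\xi$ at distance at most $2\xi$. This can be done in polynomial time. For paths with at most five edges, it changes $A_t$ by at most $\beta_F/12$. Dividing all travel times by $\xi$ makes them integers without affecting equilibria. We continue to measure costs before this division.

*Equilibria.* By (7), $C_v\le\beta_vB_2^\gamma/\rho(1)$. Hence both paths of a member of $F$ always cost at most $Q^{O(1)}\beta_F$. Choose $\varepsilon=Q^{-O(1)}$ so that $\varepsilon$ times this bound is at most $\beta_F/12$.

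Consider an impact-blind $(1+\varepsilon)$-equilibrium. Adding the three errors shows that $e_F+(a+s_F)(z_F-t)$ is at most $\beta_F/4$ if member $t$ uses $v$, and at least $-\beta_F/4$ if it uses $u$.

If $z_F<M$, then $M-z_F\ge1$ members use $v$, and one of them has $t\le z_F+1$. Thus
$$e_F\le a+s_F+\beta_F/4\le\tau_F$$
for $\lambda=2\Delta^\gamma$. If $z_F>-M$, then $M+z_F\ge1$ members use $u$, and one of them has $t\ge z_F$. Thus $e_F\ge-\beta_F/4\ge-\tau_F$. The state is settled. ∎

*Proof of Theorem 1(a).* Take the network of Theorem 2 in normal form. Set $\Delta=\Lambda^2$ and $\lambda=2\Delta^\gamma$, and apply Lemmas 5 and 6. Note that $\lambda$ is fixed before $Q$, so all parameters are polynomially bounded. Finally, add a pendant edge into the destination with enough commuters to make $k\ge1/\varepsilon$. Membership in PLS for $f_r$ was noted in Section 3.2. ∎

### 4.4 Planar Networks of Treewidth Three

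With several destinations, the interactions can be encoded in the origin–destination pairs, and the graph becomes very simple.

*Proof of Theorem 1(b).* We rearrange the instance from part (a) around two junctions $\alpha$ and $\omega$.

The trees of the facilities $i$ and $\bar\imath$ keep their orientation and have root $\alpha$. The pendant edge also ends there. The trees of the facilities $j^\pm$ are reversed and have root $\omega$. Their commuters travel in reverse as well. The family members are attached as follows.

- A convoy member keeps its origin and connectors and travels to $\alpha$.
- A crowd member starts at $\omega$. It has its own destination, entered by connectors from its two ramps.
- A member of link $ij$ has its own origin and its own destination. Connectors lead from the origin to its ramp at $i$ and to $\omega$. Connectors enter the destination from $\alpha$ and from its ramp at $j^{-\sigma_{ij}}$.

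The graph is acyclic. Every edge leaving $\alpha$ ends in a sink, and every edge entering $\omega$ starts at a source. So each commuter still has one path, and each member still has exactly two, now with at most five edges. These paths contain the same ramps, lanes, and trunks as before. We round the new connectors like the old ones, and the proof of Lemma 6 applies unchanged.

It remains to examine the undirected graph. Identify each facility with the inner endpoint of its trunk. A convoy forms a series-parallel network between $i$ and $\bar\imath$, and a crowd forms one between $j^+$ and $j^-$. A link forms one between $i$ and $\omega$ and another between $j^{-\sigma_{ij}}$ and $\alpha$. These networks are internally disjoint.

Replace each of them by a single edge, merge parallel edges, and drop the pendant edge. Deleting $\alpha$ and $\omega$ from the result leaves components with at most two vertices. The result is therefore a subgraph of copies of $K_4$ glued along the edge $\alpha\omega$. Such a graph is planar and has treewidth at most three. Duplicating edges, subdividing edges, and adding a pendant edge preserve both properties. ∎

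## 5 Consequences for STA Algorithms

**Dynamic Demand.** Bläsius et al. close by asking how equilibria can be maintained dynamically. In the worst case, knowing the previous equilibrium does not make this tractable.

**Corollary 7.** *Fix a regular shape. Suppose a polynomial-time algorithm takes an instance, an impact-blind equilibrium, and one new agent, and returns an impact-blind equilibrium of the enlarged instance. Then every problem in PLS can be solved in polynomial time.*

*Proof.* Start without agents and insert the agents of an instance from Theorem 1 one at a time. ∎

**Stronger Solution Concepts.** Joining an edge can only lower its cost. An impact-aware agent therefore values an alternative path at no more than $\operatorname{cost}(p,S)$. So every $\alpha$-approximate pure Nash equilibrium is an impact-blind $\alpha$-equilibrium. Taking $f(\ell)=1/\ell$ and $f(0)=1$ gives the following.

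**Corollary 8.** *Finding a $(1+1/k)$-approximate pure Nash equilibrium of a directed fair cost sharing game is PLS-complete, under either restriction of Theorem 1.*

The theorem also applies to divisible flow if one asks for a true local minimum.

**Corollary 9.** *Finding a local minimum of $\sum_ed(e)\ln(1+x_e)$ over the flows $x$ of an uncapacitated acyclic network with one sink is PLS-hard, even with integer supplies given in unary.*

*Proof.* Use Theorem 1(a) with $f(\ell)=1/(\ell+1)$ and one unit of supply per agent. The objective is strictly concave, so a local minimum is a vertex of the flow polytope and hence integral. By first-order optimality, it uses only shortest paths for the edge costs $d(e)/(1+x_e)$. Any decomposition into unit paths is thus an impact-blind equilibrium. ∎

**Limits of the Hardness Result.** The two restrictions in Theorem 1 cannot be combined unless PLS is tractable.

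**Observation 10.** *For $f_r$ with rational $r$, one destination, and constant treewidth, an impact-blind equilibrium can be found in polynomial time.*

*Proof.* The potential $\phi$ is a sum of functions of single edge loads. We minimize it over integer flows with loads in $\{0,\dots,k\}$ by dynamic programming on a tree decomposition. A table entry records, for each vertex of a bag, its net outflow on the edges processed so far. There are polynomially many entries.

Costs are positive, so an optimal flow is acyclic. It decomposes into one path per agent because all agents share the destination. By Section 3.2, a profile minimizing $\phi$ is an impact-blind equilibrium. ∎

Large travel times are needed as well. When a single blind agent improves, it enters some new edge $e$, and $\phi$ drops by at least $d(e)(f(\ell_e)-f(\ell_e+1))$. For $f_r$ with $r<1$, this is at least $(1-r)/(k+1)^2$. Sequential best response is therefore polynomial if travel times are polynomially bounded.

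## 6 Conclusions and Future Work

Impact-blindness makes simultaneous rerouting converge, but it does not lower the worst-case complexity of finding an equilibrium. Choosing a different regular cost shape does not help. Neither does restricting attention to a single destination, or to planar graphs with very small separators. A guarantee matching the speed observed in [1] has to use other features of real inputs, such as their limited range of travel times.

Our reduction rules out a fully polynomial approximation scheme unless PLS is tractable, but it gives no constant approximation gap. It also leaves open the case of treewidth two, and the case of shapes that become constant once a vehicle is full.
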